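# A Short Proof of Convergence of Relaxed Variable Splitting Coarse Gradient Descent, with Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxed variable splitting coarse gradient descent (RVSCGD) is a method of Dinh and Xin for training a network with binary activation and sparse weights. We give a short, self-contained proof of their convergence theorem under its original hypotheses. The iteration descends a surrogate energy that is affine in the weight on the unit sphere. One identity for unit vectors then gives both the descent and the uniqueness of the limit. The theorem as printed needs correction: the Lagrangian is not always monotone, and the error constant $1/2$ is too small. We give a counterexample, prove a corrected descent statement, and obtain the error bounds with the optimal constant $1$.

**Keywords:** sparse neural networks, coarse gradient, thresholding, surrogate energy, convergence.

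**AMS Subject Classifications:** 90C26, 68T05.

## 1 Introduction

Binary activations and sparse weights make a neural network cheaper to evaluate, but both complicate training. A binary activation makes the sample loss piecewise constant, so its gradient must be replaced by a *coarse gradient*, or straight-through estimator [1]. A sparsity penalty is not smooth and is usually handled by thresholding.

Dinh and Xin [3] combined the two devices for a one hidden layer convolutional network with Gaussian input and a unit teacher filter $w^*$. Their algorithm is built on the Lagrangian

$$\mathcal L_\beta(u,w)=f(w)+\lambda P(u)+\frac\beta2\|w-u\|^2,$$

where $f$ is the population loss and $P$ is the penalty. It alternates thresholding in $u$ with a normalized coarse gradient step in $w$. Their main theorem says that for the $\ell_1$ penalty the iterates converge to a shrunken version of $w^*$, and it bounds the error.

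**Contribution.** We base the proof on the identity

$$\langle px-qy,\;x-y\rangle=\frac{p+q}{2}\,\|x-y\|^2\qquad(\|x\|=\|y\|=1,\ \ p,q\in\mathbb R),\tag{1}$$

both sides of which equal $(p+q)(1-\langle x,y\rangle)$. Applied to two consecutive iterates, it gives the decrease of an energy. Applied to two cluster points, it shows that they coincide. The argument needs no formula for $\nabla f$, no gradient Lipschitz estimate, no descent inequality for $f$, no worst-case planar configuration, and no separate estimates for large and small normalizing constants. No cited result is used in it.

Theorem 1 of [3] cannot be proved literally, because its monotonicity claim and the constant in its error bounds are false. We correct these two points and one misprint. All its other conclusions are proved as stated, including convergence of the whole sequence, and no hypothesis is strengthened.

**Outline.** Section 2 discusses earlier work and Section 3 sets up the algorithm. The results are stated in Section 4 and proved in Section 5. The example in Section 6 shows that the corrections are necessary. Section 7 concludes.

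## 2 Related Work

Gradient descent for no-overlap networks with Gaussian input was analyzed in [2]. For binary activation, the population loss and the expected coarse gradient were computed in [9, 10]. The formulas of Lemma 3.1 are known and appear in [3, 7]. Relaxed variable splitting for ReLU networks is studied in [4].

The only earlier argument for the theorem that we know is that of Dinh and Xin. Our numbering and corrections refer to the 2019 arXiv text of [3]; we have not checked them against the 2020 journal version. That argument has six lemmas, two of them imported from [9]. It also passes from convergence of the Lagrangian values to convergence of the iterates without justification. We keep three of its ideas: bounding the iterates away from $-w^*$, the sine relation at a fixed point, and the monotonicity of $\theta+\cos\theta$.

The other ingredients have precedents too. Ying [11] identifies a straight-through direction, in a different model, with a subgradient of a surrogate loss. For small steps, Lemma 5.1 is a form of the monotonicity of the generalized power method [6]. Using the sign of a multiplier to single out one stationary point on a sphere is classical for trust region problems [8]; see also [5, Lemma D.1].

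## 3 Preliminaries

Let $\theta(x,y)\in[0,\pi]$ be the angle between $x$ and $y$, taken to be $0$ if either vector vanishes. Let $\sigma(s)=\chi_{\{s>0\}}$. The input $Z$ has independent rows $z_1,\dots,z_k\sim\mathcal N(0,I_d)$. With $D_j=\sigma(\langle z_j,w\rangle)-\sigma(\langle z_j,w^*\rangle)$, the population loss and the coarse gradient are

$$f(w)=\frac12\,\mathbb E\Big(\sum_{j}D_j\Big)^2,\qquad g(w,Z)=\sqrt{\frac2\pi}\,\sum_{j}\sigma(\langle z_j,w\rangle)\,D_j\,z_j .$$

Including the chain-rule cross terms $\sigma(\langle z_i,w\rangle)D_jz_i$, $i\ne j$, would change nothing below, since they have mean zero. Put $c=k/(2\pi)$.

**Lemma 3.1.** *If $\|w\|=1$, then $f(w)=c\,\theta(w,w^*)$ and $\mathbb E\,g(w,Z)=c\,(w-w^*)$.*

*Proof.* The $D_j$ are independent and centered. Also $\mathbb E D_j^2$ is the probability that the hyperplane $z_j^\perp$ separates $w$ from $w^*$, which is $\theta(w,w^*)/\pi$ by rotation invariance. This gives $f$.

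Almost surely, the reflection $z_j\mapsto-z_j$ fixes $D_jz_j$ and turns $\sigma(\langle z_j,w\rangle)$ into $1-\sigma(\langle z_j,w\rangle)$. Since $\mathbb E[\sigma(\langle z_j,x\rangle)z_j]=x/\sqrt{2\pi}$ for unit $x$,

$$\mathbb E[\sigma(\langle z_j,w\rangle)D_jz_j]=\tfrac12\,\mathbb E[D_jz_j]=\frac{w-w^*}{2\sqrt{2\pi}} .$$

Multiply by $k\sqrt{2/\pi}$. ∎

**Algorithm 1 (RVSCGD [3]).** Fix $\lambda,\beta,\eta>0$ and any $u^0$. As in [3], all $w^t$, including $w^0$, are unit vectors. For $t\ge0$, set

$$u^{t+1}\in\arg\min_u\mathcal L_\beta(u,w^t),\qquad \hat w^{t+1}=w^t-\eta\,\mathbb E\,g(w^t,Z)-\eta\beta(w^t-u^{t+1}),\qquad w^{t+1}=\frac{\hat w^{t+1}}{\|\hat w^{t+1}\|}.$$

Write

$$b=\beta/c,\qquad h=\eta c,\qquad \tau=\lambda/\beta,\qquad \theta^t=\theta(w^t,w^*).$$

For $P=\|\cdot\|_1$, the $u$-step is soft thresholding: $u^{t+1}=S_\tau(w^t)=w^t-R(w^t)$, where $R$ clips each coordinate to $[-\tau,\tau]$. By Lemma 3.1,

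$$\hat w^{t+1}=T(w^t),\qquad T(w):=(1-h)\,w+h\,\big(w^*-bR(w)\big).\tag{2}$$

Each coordinate of $R(w)$ lies between $0$ and the same coordinate of $w$. Hence, for unit $w$,

$$\langle R(w),S_\tau(w)\rangle\ge0,\qquad \langle R(w),w\rangle\ge0,\qquad \|R(w)\|\le\min\{1,\tau\sqrt d\}.\tag{3}$$

The expected coarse gradient $c(w-w^*)$ is the exact gradient of $\frac c2\|w-w^*\|^2$. We therefore work with the *surrogate energy*

$$Q(u,w)=\frac c2\|w-w^*\|^2+\lambda P(u)+\frac\beta2\|w-u\|^2 .$$

For unit $w$ with $\theta=\theta(w,w^*)$, Lemma 3.1 gives

$$\mathcal L_\beta(u,w)=Q(u,w)+c\,(\theta+\cos\theta-1).\tag{4}$$

## 4 Main Results

**Theorem 1.** *Let $P=\|\cdot\|_1$, and assume:*

*(i) $\theta^0\le\pi-\delta$ for some $\delta>0$;*

*(ii) $\beta\le\frac{k\sin\delta}{2\pi}$ and $\lambda<\frac{k}{2\pi\sqrt d}$;*

*(iii) $\eta\le\min\{\frac1{\beta+L},\frac{2\pi}k\}$ with $L=\frac k{4\pi}$, and $\eta\,\|\mathbb E\,g(w^t,Z)+\beta(w^t-u^{t+1})\|\le\frac12$ for all $t$.*

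*Then the following hold.*

*(a) The energy $Q(u^t,w^t)$ is non-increasing. The Lagrangian $\mathcal L_\beta(u^t,w^t)$ does not increase at any step with $\theta^{t+1}\le\theta^t$, and this includes every step with $\theta^t\ge\delta$.*

*(b) The sequence $(u^t,w^t)$ converges to a point $(\bar u,\bar w)$ with $\bar u=S_{\lambda/\beta}(\bar w)$. The limit $\bar w$ is the only unit vector satisfying*

$$w^*-\frac{2\pi}k\beta\,\big(\bar w-S_{\lambda/\beta}(\bar w)\big)=C\bar w\tag{5}$$

*for some $C>0$. Moreover $1-\frac{2\pi\lambda\sqrt d}{k}\le C\le1$, and in particular $C\le\frac{k}{k-2\pi\lambda\sqrt d}$.*

*(c) With $\theta=\theta(\bar w,w^*)$ and $\gamma=\theta(\bar u,\bar w)$, we have $\theta<\delta$ and*

$$\|w^*-\bar w\|\le\frac{2\pi\beta}{k}\sin\gamma\le\sin\delta\sin\gamma,\tag{6}$$

$$\|w^*-\bar u\|\le\frac{2\pi\beta}{k}\sin\gamma+\frac\lambda\beta\sqrt d\le\sin\delta\sin\gamma+\frac\lambda\beta\sqrt d.\tag{7}$$

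**Remark.** The hypotheses are those of [3, Theorem 1]. By (b), the limit is a critical point of $Q$ on $\mathbb R^d\times\{\|w\|=1\}$, and it depends neither on the admissible start nor on $\eta$. Three clauses of [3] have been changed, and Section 6 shows that each is false as printed.

1. Equation (10) of [3] begins with $\bar w$ where (5) has $w^*$. This is a misprint, since the proof there arrives at (5).
2. The bounds (11) and (12) of [3] have $\frac12\sin\delta\sin\gamma$. A factor $4$ is lost in the last display of the proof of Lemma 5.6 there, and that computation actually gives $2\sin\delta\sin\gamma$. Our constant $1$ is optimal. The printed bounds do follow from (6) and (7) when $\beta\le\frac{k\sin\delta}{4\pi}$.
3. In [3], $\mathcal L_\beta$ is said to decrease at every step. This rests on the claim that $\theta^{t+1}\le\theta^t$ for all $t$, which can fail near $w^*$.

**Corollary 1.1.** *Let $P$ be $\ell_0$, or the transformed $\ell_1$ penalty $\sum_i\frac{(a+1)|u_i|}{a+|u_i|}$ with $a>0$, and assume (i)–(iii). Then (a) holds. Every cluster point $(\bar u,\bar w)$ of $(u^{t+1},w^t)$ satisfies $\bar u\in\arg\min_u\mathcal L_\beta(u,\bar w)$ and*

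$$w^*-b(\bar w-\bar u)=C\bar w,\qquad 1-b\le C\le1.$$

*It also satisfies (c), with $\sqrt{2\lambda d/\beta}$ in place of $\frac\lambda\beta\sqrt d$.*

For these two nonconvex penalties, [3] also asserts convergence of the whole sequence. We do not prove that here.

## 5 Proof of Main Results

### 5.1 Proof of Theorem 1

Let $\delta_0=\arcsin b\in(0,\pi/2]$. The hypotheses give

$$\delta_0\le\delta,\qquad b\tau\sqrt d<1,\qquad h\le1,\qquad 1-h-hb\ge-\tfrac h2\ge-\tfrac12,\qquad \|T(w^t)-w^t\|\le\tfrac12 .\tag{8}$$

In particular $\|T(w^t)\|\ge\frac12$, so the iteration is well defined.

**Lemma 5.1 (Energy descent).** *For all $t$,*

$$Q(u^t,w^t)-Q(u^{t+1},w^{t+1})\ \ge\ \frac1{2\eta}\Big(\|T(w^t)\|-\frac12\Big)\|w^{t+1}-w^t\|^2\ \ge\ 0 .$$

*Proof.* By (4), $u^{t+1}$ minimizes $Q(\cdot,w^t)$, so the $u$-step does not increase $Q$. On the unit sphere, $Q(u,w)$ equals $-\langle cw^*+\beta u,\,w\rangle$ plus a function of $u$ alone. The update (2) can be written as

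$$\eta\,(cw^*+\beta u^{t+1})=\|T(w^t)\|\,w^{t+1}-(1-h-hb)\,w^t .$$

Take the inner product with $w^{t+1}-w^t$ and use (1):

$$Q(u^{t+1},w^t)-Q(u^{t+1},w^{t+1})=\frac{\|T(w^t)\|+1-h-hb}{2\eta}\,\|w^{t+1}-w^t\|^2 .$$

Now apply (8). ∎

**Lemma 5.2 (Angle bound).** *For all $t$, $\ \theta^{t+1}\le\max\{\theta^t,\delta_0\}\le\pi-\delta_0$.*

*Proof.* Let $\varphi=\max\{\theta^t,\delta_0\}$. By (i) and induction, $\varphi\in[\delta_0,\pi-\delta_0]$, so $\sin\varphi\ge b$. Write $x_\perp$ for the component of $x$ orthogonal to $w^*$, and set

$$\psi(x)=\langle x,w^*\rangle\sin\varphi-\|x_\perp\|\cos\varphi=\|x\|\sin\big(\varphi-\theta(x,w^*)\big).$$

By Cauchy–Schwarz, $\psi$ is $1$-Lipschitz. Since $h\le1$, the point $y=(1-h)w^t+hw^*$ satisfies

$$\psi(y)=(1-h)\sin(\varphi-\theta^t)+h\sin\varphi\ge hb .$$

By (2) and (3), $\|T(w^t)-y\|\le hb$. Hence $\psi(T(w^t))\ge0$, which means $\theta^{t+1}\le\varphi$. ∎

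**Lemma 5.3 (Estimates at a fixed point).** *Let $w$ be a unit vector with $\theta:=\theta(w,w^*)\le\pi-\delta_0$ and*

$$w^*-bR(w)=Cw\tag{9}$$

*for some real $C$. Put $u=S_\tau(w)$ and $\gamma=\theta(u,w)$. Then*

$$\theta<\delta_0,\qquad \|w^*-w\|\le b\sin\gamma,\qquad 0<1-b\tau\sqrt d\le C\le1 .$$

*Proof.* By (3), $\|u\|^2\le\langle u,w\rangle$, so $\|u\|\le\cos\gamma$. Equation (9) reads $w^*+bu=(C+b)w$. Projecting onto $w^\perp$ gives

$$\sin\theta=b\,\|u\|\sin\gamma\le b\sin\gamma\cos\gamma .\tag{10}$$

Thus $\sin\theta<b=\sin\delta_0$, and $\theta\le\pi-\delta_0$ forces $\theta<\delta_0\le\pi/2$. Also $\sin\theta\le\sin\gamma$, so $\cos\gamma\le\cos\theta$. Dividing (10) by $\cos\theta$ yields

$$\|w^*-w\|\le\theta\le\tan\theta\le b\sin\gamma .$$

Finally, take the inner product of (9) with $w$ and with $w^*$. By (3) and (8), this gives $C\le\cos\theta\le1$ and $C\cos\theta\ge1-b\|R(w)\|\ge1-b\tau\sqrt d>0$. ∎

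*Proof of Theorem 1.* Part (a) follows from Lemmas 5.1 and 5.2 and from (4), because $\theta+\cos\theta$ is increasing.

Let $\bar w$ be a cluster point of $(w^t)$. Since $Q\ge0$, the decrements in Lemma 5.1 tend to zero. By continuity of $T$,

$$\|T(\bar w)-\bar w\|\le\frac12\qquad\text{and}\qquad\Big(\|T(\bar w)\|-\frac12\Big)\,\Big\|\frac{T(\bar w)}{\|T(\bar w)\|}-\bar w\Big\|^2=0 .$$

So $T(\bar w)$ is a multiple of $\bar w$. This is clear if the second factor vanishes. If the first does, equality in the triangle inequality gives $T(\bar w)=\bar w/2$. By (2), $\bar w$ solves (9). By Lemma 5.2, Lemma 5.3 applies to $\bar w$, and in particular $C>0$.

Let $w'$ be any unit solution of (9) with a constant $C'>0$. Subtract the two equations and take the inner product with $\bar w-w'$. By (1),

$$\frac{C+C'}2\,\|\bar w-w'\|^2=-b\,\langle R(\bar w)-R(w'),\,\bar w-w'\rangle\le0,$$

because clipping is non-decreasing in each coordinate. Hence $w'=\bar w$.

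The sequence $(w^t)$ therefore has exactly one cluster point on the compact sphere. So $w^t\to\bar w$ and $u^{t+1}=S_\tau(w^t)\to S_\tau(\bar w)=\bar u$. Equation (9) is (5). The remaining claims in (b) and (c) follow from Lemma 5.3 and $\|\bar w-\bar u\|\le\tau\sqrt d$. ∎

### 5.2 Proof of Corollary

Both penalties are sums of non-negative, lower semicontinuous, non-decreasing functions of $|u_i|$. So each coordinate $u_i$ of a minimizer of $\mathcal L_\beta(\cdot,w)$ lies between $0$ and $w_i$. Otherwise, moving it to the nearest point of that interval would lower $\mathcal L_\beta$. Thus (3) holds with $u$ and $w-u$ in place of $S_\tau(w)$ and $R(w)$, except for the bound $\tau\sqrt d$. Lemmas 5.1 and 5.2 do not use that bound, so they remain valid and give (a).

Let $(\bar u,\bar w)$ be a cluster point of $(u^{t+1},w^t)$. By lower semicontinuity, $\bar u$ minimizes $\mathcal L_\beta(\cdot,\bar w)$. Since $\hat w^{t+1}$ is a continuous function of the pair $(u^{t+1},w^t)$, the cluster point argument above gives $w^*-b(\bar w-\bar u)=C\bar w$. The proof of Lemma 5.3, now with $\|\bar w-\bar u\|\le1$, gives $\theta<\delta$, the bound (6), and $1-b\le C\le1$.

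Finally, comparing $\bar u$ with the candidate $u=\bar w$ gives $\frac\beta2\|\bar w-\bar u\|^2\le\lambda P(\bar w)\le\lambda d$. This yields the stated form of (7). ∎

## 6 An Explicit Example

Take $P=\|\cdot\|_1$, $d\ge2$, $\delta\in(0,\pi/2]$ and $\varepsilon\in(0,1)$. Choose $\beta,\lambda,\eta$ so that

$$b=\sin\delta,\qquad\tau=\varepsilon/\sqrt d,\qquad h\le1/6 .$$

Then (ii) holds. So does (iii), since $\|T(w)-w\|\le3h$ for unit $w$. Let

$$v=\big(\sqrt{1-(d-1)\tau^2},\ \tau,\dots,\tau\big).$$

This is a unit vector with $v_1>\tau$, so $R(v)=\tau\mathbf 1$. Since $\|b\tau\mathbf 1\|=b\varepsilon<1$, there is a $C>0$ for which

$$w^*:=Cv+b\tau\mathbf 1$$

is a unit vector, and $C\ge1-b\varepsilon$ by the triangle inequality. By Theorem 1(b), every start satisfying (i) leads to

$$\bar w=v,\qquad\bar u=(v_1-\tau,0,\dots,0),\qquad\sin\gamma=\tau\sqrt{d-1}.$$

**The limit equation.** The vector $R(\bar w)=\tau\mathbf 1$ is not parallel to $\bar w$. So (5) fails for every $C$ if $w^*$ is replaced by $\bar w$.

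**The error constant.** The last $d-1$ coordinates of $w^*$ equal $(C+b)\tau$, and $C+b\ge1+(1-\varepsilon)b$. These coordinates alone give

$$\|w^*-\bar w\|\ge(1-\varepsilon)\sin\delta\sin\gamma,\qquad \|w^*-\bar u\|\ge(1-\varepsilon)\sin\delta\sin\gamma+\tau\sqrt{d-1}.$$

Letting $\varepsilon\to0$ and $d\to\infty$ shows that the coefficient $1$ of $\sin\delta\sin\gamma$ cannot be lowered in (6) or (7). For $d=5$, $\delta=\pi/2$ and $\varepsilon=1/4$, we have $\sin\gamma=2\tau$ and the following values.

| Quantity | Upper bound claimed in [3] | Lower bound in the example | Upper bound of Theorem 1 |
|---|---|---|---|
| $\lVert w^*-\bar w\rVert$ | $\tau$ | $1.5\,\tau$ | $2\tau$ |
| $\lVert w^*-\bar u\rVert$ | $(1+\sqrt5)\tau<3.24\,\tau$ | $3.5\,\tau$ | $(2+\sqrt5)\tau$ |

**The Lagrangian.** Here $\theta=\theta(\bar w,w^*)>0$, $\|\bar u\|<1$ and $\beta\le c$. Therefore

$$\mathcal L_\beta(\bar u,\bar w)-\mathcal L_\beta(\bar u,w^*)=c\,\theta-\beta\langle\bar u,\bar w-w^*\rangle\ge(c-\beta\|\bar u\|)\,\theta>0 .$$

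Since $S_\tau(w^*)$ minimizes $\mathcal L_\beta(\cdot,w^*)$, it follows that $\mathcal L_\beta(\bar u,\bar w)>\mathcal L_\beta(S_\tau(w^*),w^*)$. Start from any unit $w^0$ close enough to $w^*$, with $u^0=S_\tau(w^0)$. By continuity, the limit of $\mathcal L_\beta(u^t,w^t)$ exceeds its initial value. Monotonicity thus fails for an open set of initial weights, however small the learning rate.

## 7 Conclusion

RVSCGD descends the surrogate energy $Q$, though not always its Lagrangian. Identity (1) proves this descent, an angle bound keeps the iterates away from $-w^*$, and (1) then shows that only one limit is possible. This gives the convergence theorem of Dinh and Xin, in corrected form, under its original hypotheses and with the optimal error constant.
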